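\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}

\title{Attracting Rotations of $2d+1$ Agents Obstruct Almost-Global Consensus on Spheres of Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents on the unit sphere in $\R^d$, each of which repeatedly moves to a normalized nonnegative combination of the agents' states. Sidorenko and Thunberg showed that, for directed weights and $d=2,3$, a rigidly rotating configuration can attract an open set of initial states. They asked whether attracting full-rank rotations exist for $d>3$.

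We show that they exist for every $d\ge2$ and every $n\ge2d+1$, on open sets of strictly positive weight matrices with arbitrarily strong diagonal dominance. This number of agents is optimal within a factor of two, because $n\le d$ agents reach consensus almost globally. When the type of rotation is prescribed, we determine the least number of agents up to an additive error of $2d$, and in many cases exactly. For $d\ge9$, an attracting rotation in a single plane is possible if and only if $n\ge(d-1)(d-2)/2+1$. For $d\ge4$, a non-consensus fixed point that is attracting modulo common rotations is possible if and only if $n\ge d(d+1)/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of agents whose states are unit vectors serve as models of swarming, opinion formation and coupled oscillators \cite{olfati,caponigro,zhang}. If all couplings are attractive, it is natural to expect agreement from almost every initial state. Whether this happens depends on the dimension, on the symmetry of the weights, and on the size of the network.

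The algorithm studied here is that of \cite{TS},
\begin{equation}\label{eq:update}
x_i(k+1)=\frac{\sum_{j=1}^n a_{ij}x_j(k)}{\norm{\sum_{j=1}^n a_{ij}x_j(k)}},
\qquad x_i(k)\in\Sph^{d-1},\quad i=1,\ldots,n,
\end{equation}
with $d\ge2$. We call $A=[a_{ij}]$ \emph{admissible} if it is nonnegative, its graph is strongly connected, and
\begin{equation}\label{eq:dom}
a_{ii}>\kappa\sum_{j\ne i}a_{ij},\qquad i=1,\ldots,n,
\end{equation}
holds with $\kappa=\sqrt2$. Larger values of $\kappa$ correspond to shorter steps.

If $A$ is symmetric and $d\ge3$, all non-consensus fixed points are unstable \cite{TS}, and the corresponding gradient flow reaches consensus almost globally \cite{markdahl}. On directed graphs, the flow is known to synchronize when the initial states lie in an open hemisphere \cite{lageman,zhang}. Non-symmetric weights also allow motions with constant mutual distances. These were called dancing equilibria in \cite{caponigro}, and their stability on the circle is studied in \cite{sun}.

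The closest work is by Sidorenko and Thunberg \cite{ST}. Their main theorem gives open sets of positive admissible matrices with an attracting full-rank rotation when $d=2$, $n\ge3$ and when $d=3$, $n\ge6$. The case $d=3$ rests on a symmetric six-agent configuration whose spectrum is certified by interval arithmetic. The case $d>3$ is left open there. It cannot be settled by embedding these examples, since a non-consensus rotation in a proper subspace is never attracting (Theorem~\ref{thm:lower}).

Our aim is to find how many agents an attracting rotation needs in dimension $d$. There are three contributions.
\begin{itemize}
\item An attracting non-consensus motion with rotation $R$ needs at least $d+1$ agents. It also needs at least as many agents as there are linearly independent symmetric matrices commuting with $R$. See Section~\ref{sec:lower}.
\item The conclusion of the main theorem of \cite{ST} holds for every $d\ge2$, every $n\ge2d+1$, and every value of $\kappa$. The proof uses no numerical computation. See Section~\ref{sec:main}.
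\item The second lower bound is attained for fixed points when $d\ge4$, for rotations in one plane when $d\ge9$, and for a large class of other rotations. See Section~\ref{sec:exact}.
\end{itemize}

\section{Lower bounds on the number of agents}\label{sec:lower}

\subsection{Notation and consensus in a hemisphere}

We use the terminology of \cite{ST}. A configuration is a matrix $X\in\R^{n\times d}$ with unit rows $x_i^\top$, and \eqref{eq:update} is written $X(k+1)=F_A(X(k))$. The map $F_A$ commutes with common rotations of the agents. If $F_A(X)=XR^\top$ with $R\in\SO(d)$, then $X$ is a \emph{relative equilibrium} with rotation $R$. Fixed points are the case $R=I_d$. We call $X$ \emph{attracting} if its orbit $\mathcal O_X=\{XQ^\top:Q\in\SO(d)\}$ attracts all trajectories starting near it. Attraction is thus always meant modulo common rotations.

For a unit vector $x$, put $P_x=I_d-xx^\top$. The tangent spaces at $X$ to the state space and to the orbit are
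\[
\mathcal T=\{(v_1,\ldots,v_n):x_i^\top v_i=0\},\qquad
\mathcal R=\{(Wx_1,\ldots,Wx_n):W^\top=-W\}.
\]
At a relative equilibrium, the map $Y\mapsto F_A(Y)R$ fixes $X$ and preserves $\mathcal O_X$. We call $X$ \emph{linearly stable} if $\rank X=d$ and the differential of this map has spectral radius less than one on $\mathcal T/\mathcal R$. Linear stability implies attraction; see Appendix~\ref{app:persist}.

A linear operator is \emph{Hurwitz} if all its eigenvalues have negative real part. Inequalities between vectors are entrywise, and matrices carry the Frobenius inner product.

The next statement is the discrete-time form of the known hemisphere property \cite{lageman,zhang}. We include its short proof.

\begin{proposition}\label{prop:hemi}
Let $A$ be admissible. If some unit vector $e$ satisfies $e^\top x_i(0)>0$ for all $i$, the trajectory converges to consensus. In particular, consensus is almost global when $n\le d$.
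\end{proposition}
\noindent\textbf{Proof.}
Put $\pi_i=e^\top x_i\le1$. The denominator in \eqref{eq:update} is at most $\sum_ja_{ij}$, so $\min_i\pi_i(k)$ is nondecreasing. The vectors $\xi_i=x_i/\pi_i$ satisfy
\[
\xi_i(k+1)=\sum_j\frac{a_{ij}\pi_j(k)}{\sum_la_{il}\pi_l(k)}\,\xi_j(k).
\]
These stochastic matrices have the zero pattern of $A$, and their positive entries are bounded below uniformly in $k$. Hence all entries of a product of $n$ consecutive ones have a uniform positive lower bound. The $\xi_i$ therefore converge to a common limit $\xi$ with $e^\top\xi=1$, and $x_i\to\xi/\norm\xi$.

If $n\le d$, almost every $X$ has independent rows. Normalizing a solution of $Xe=\one_n$ then gives a suitable $e$.\hfill$\square$

\subsection{Deformations that commute with the rotation}

\begin{theorem}\label{thm:lower}
Let $A$ be admissible and let $X$ be an attracting non-consensus relative equilibrium with rotation $R$. Then $\rank X=d$, $n\ge d+1$, and
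\begin{equation}\label{eq:lower}
n\ge\dim\{S\in\R^{d\times d}:S=S^\top,\ SR=RS\}.
\end{equation}
\end{theorem}
\noindent\textbf{Proof.}
The orbit of $X$ has positive distance from the consensus set, so Proposition~\ref{prop:hemi} gives $n\ge d+1$. If $Xe=0$ for a unit vector $e$, the states $(x_i+te)/\sqrt{1+t^2}$ lie in an open hemisphere for every $t>0$. They converge to consensus, which contradicts attraction. Thus $\rank X=d$.

Suppose \eqref{eq:lower} fails. Then a nonzero symmetric $S$ commutes with $R$ and solves the $n$ linear equations $x_i^\top Sx_i=0$. For small $t\ne0$, the matrix $G=(I_d+tS)^{1/2}$ commutes with $R$, and every $Gx_i$ is a unit vector. Write $\sum_ja_{ij}x_j=s_iRx_i$ with $s_i>0$. Applying $G$ gives $\sum_ja_{ij}Gx_j=s_iRGx_i$, so $XG$ is also a relative equilibrium. Its Gram matrix $XX^\top+tXSX^\top$ is constant in time and differs from $XX^\top$, since $X$ has rank $d$. Its trajectory therefore does not approach $\mathcal O_X$. As $XG\to X$ for $t\to0$, this contradicts attraction.\hfill$\square$

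\medskip
The same perturbation of a Gram matrix is used to characterize extreme correlation matrices \cite{litam}.

\section{Non-consensus with $2d+1$ agents in every dimension}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $n\ge2d+1$ and $\kappa\ge\sqrt2$. There is a nonempty open set of strictly positive matrices $A\in\R^{n\times n}$ satisfying \eqref{eq:dom}, each of which has a linearly stable relative equilibrium $X$ of rank $d$ with rotation $R\ne I_d$.

The orbit $\mathcal O_X$ is asymptotically stable. For each trajectory $Y(k)$ starting in an open neighborhood of it, there is $Q_\infty\in\SO(d)$ such that $Y(k)-X(R^k)^\top Q_\infty^\top\to0$ exponentially. These trajectories do not approach consensus and have no limit.
\end{theorem}

We derive this from a criterion that is used again in Section~\ref{sec:exact}. Let $\Omega\in\R^{d\times d}$ be skew-symmetric. We say that \emph{$n$ agents realize $\Omega$} if, for every $\kappa\ge\sqrt2$ and all sufficiently small $h>0$, some strictly positive $A\in\R^{n\times n}$ satisfying \eqref{eq:dom} has a linearly stable relative equilibrium with rotation $\ee^{h\Omega}$. This property is unchanged if $\Omega$ is multiplied by a positive number or conjugated by an orthogonal matrix.

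Let $\mathcal H$ be the space of real symmetric $d\times d$ matrices with zero diagonal. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, which symmetrizes a matrix and erases its diagonal. Define
\begin{equation}\label{eq:LOmega}
L_\Omega:\mathcal H\to\mathcal H,\qquad L_\Omega S=\Pi(S\Omega-\Omega S).
\end{equation}
This operator is skew-adjoint.

\begin{proposition}\label{prop:design}
Let $n\ge2d+1$. Suppose that every nonzero eigenvalue of $L_\Omega$ has multiplicity at most $n-2d$, and that $\dim\ker L_\Omega\le n-d$. Then $n$ agents realize $\Omega$.
\end{proposition}

The rest of this section describes the network. Its stability is proved in Appendix~\ref{app:design}, and Theorem~\ref{thm:main} is deduced in Appendix~\ref{app:main}.

\subsection{A loop of projections with negative gain}

Nonnegative weights cannot by themselves reverse the sign of a perturbation. However, an agent at $z$ also multiplies each perturbation it receives by $P_z$. We call unit vectors $z_0,\ldots,z_d\in\R^d$ a \emph{reversing loop} if
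\begin{equation}\label{eq:reversing}
v^\top P_{z_1}\cdots P_{z_d}v<0\qquad\text{for all nonzero }v\perp z_0.
\end{equation}
This condition is open. It is preserved by a common orthogonal transformation and by changing the sign of any $z_l$. It implies that
\begin{equation}\label{eq:T}
T=P_{z_0}P_{z_1}\cdots P_{z_d}\big|_{z_0^\perp}
\end{equation}
is Hurwitz. In particular, each map in the composition $z_0^\perp\to z_d^\perp\to\cdots\to z_1^\perp\to z_0^\perp$ is invertible, so cyclically consecutive vectors of the loop are not orthogonal.

\begin{lemma}\label{lem:loop}
For every $d\ge2$ there is a reversing loop $u_0,\ldots,u_d$ with $0<|u_0^\top u_d|<1$.
\end{lemma}
\noindent\textbf{Proof.}
For small $c>0$, let $U$ be the positive definite square root of $(1+c)I_d-c\one_d\one_d^\top$. Its rows $u_1^\top,\ldots,u_d^\top$ are unit vectors. Put $u_0=\one_d/\sqrt d$. Then $u_0^\top u_d=\sqrt{(1+c-cd)/d}\in(0,1)$.

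Let $N$ be the strictly lower triangular part of $UU^\top$. We use the classical identity relating the Kaczmarz and Gauss--Seidel iterations,
\begin{equation}\label{eq:kacz}
P_{u_d}\cdots P_{u_1}=I_d-U^\top(I+N)^{-1}U.
\end{equation}
To check it, apply the projections to $v$ in turn. The $l$-th one subtracts $\alpha_lu_l$, where $\alpha_l=u_l^\top v-\sum_{j<l}(u_l^\top u_j)\alpha_j$. Thus $(I+N)\alpha=Uv$.

For a unit vector $v\perp u_0$ we have $Uv=\sqrt{1+c}\,v$. Also $v^\top Nv=c/2$, because $N+N^\top=c(I_d-\one_d\one_d^\top)$. Hence, uniformly in $v$,
\[
v^\top P_{u_d}\cdots P_{u_1}v=1-(1+c)\bigl(1-c/2+O(c^2)\bigr)=-c/2+O(c^2).
\]
Transposing gives \eqref{eq:reversing} for small $c$.\hfill$\square$

\subsection{The reference configuration and the weights}\label{sec:network}

Write $n=2d+1+p$ with $p\ge0$. We denote an agent and its reference state by the same symbol. There are three groups:
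\begin{itemize}
\item $d$ \emph{frame agents} at the standard basis vectors $e_1,\ldots,e_d$;
\item $d+1$ \emph{loop agents} at a reversing loop $z_0,\ldots,z_d$, where $z_0=-\lambda$ for a unit vector $\lambda>0$;
\item $p$ \emph{probe agents} at unit vectors $y_1,\ldots,y_p>0$.
\end{itemize}
Let $X$ be this configuration, with the frame agents listed first, and let $\Lambda=[I_d\ \ 0]\in\R^{d\times n}$. Then $\Lambda X=I_d$, so $X$ has rank $d$.

The letter $w$ will range over loop and probe agents. Let $\chi_w\in\R^{1\times n}$ be the coordinate row that selects agent $w$, and put
\[
\varrho_w=\chi_w-w^\top\Lambda,\qquad\text{so that}\quad\varrho_wX=0.
\]
A subscript $z_l$ is shortened to $l$ in $\varrho_l$, $P_l$ and similar symbols. The row $\varrho_0$ is nonnegative, and it is positive on all frame agents. Fix $\gamma$ with $\gamma\lambda_j>2$ for all $j$.

Given vectors $b_w\in\R^d$ and numbers $K,\eta,\varepsilon>0$, define $M^0\in\R^{n\times n}$ by its rows:
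\begin{equation}\label{eq:rows}
\begin{aligned}
e_j&:\quad\varepsilon\textstyle\sum_w(e_j^\top b_w)\varrho_w,&&1\le j\le d,\\
z_0&:\quad\eta(\varrho_1+\gamma\varrho_0),\\
z_l&:\quad\varrho_{l+1}-\varrho_l+\gamma\varrho_0,&&1\le l<d,\\
z_d&:\quad K\varrho_0-\varrho_d,\\
y_i&:\quad-\varrho_{y_i},&&1\le i\le p.
\end{aligned}
\end{equation}
Set $M=M^0+\varepsilon X\Omega^\top\Lambda$ and $A=\ee^{hM/\varepsilon}$. Since $M^0X=0$,
\begin{equation}\label{eq:MX}
MX=\varepsilon X\Omega^\top,\qquad AX=X(\ee^{h\Omega})^\top.
\end{equation}
Thus $X$ is a relative equilibrium with rotation $\ee^{h\Omega}$, and all weighted sums at $X$ have norm one.

\medskip\noindent\emph{Positivity of the weights.}
We will choose the vectors $b_w$ so that
\begin{equation}\label{eq:pos}
b_w\ge0,\quad b_0>0,\quad b_{y_i}>0,\qquad
\Bigl[\Omega-\sum_wwb_w^\top\Bigr]_{ij}>0\ \text{ for }i\ne j.
\end{equation}
The last expression, multiplied by $\varepsilon$, is the entry of $M$ in row $e_j$ and column $e_i$. For large $K$, each loop or probe row of $M^0$ is positive on all frame agents. This remains true for $M$ once $\varepsilon$ is small, depending on $K$ and $\eta$. All other off-diagonal entries are nonnegative by inspection.

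The frame agents give positive weight to $z_0$ and to every probe, and $z_l$ gives positive weight to $z_{l+1}$ for $l<d$. Hence $M$ is irreducible, and $A$ is strictly positive for every $h>0$. As $A\to I_n$ for $h\to0$, condition \eqref{eq:dom} holds for small $h$, whatever the value of $\kappa$.

\medskip\noindent\emph{The mechanism.}
The sum $z_0+\sum_j\lambda_je_j$ vanishes in the reference configuration, which keeps the agents out of every open hemisphere. Agent $z_d$ amplifies errors in this balance by $K$, and the loop returns them to $z_0$ with the sign reversed. The remaining shape perturbations are changes of the angles between frame agents, described by $\mathcal H$. The rotation makes them oscillate according to $L_\Omega$. Modes with different frequencies can share one scalar feedback, which is why $O(d)$ agents can control $d(d-1)/2$ angles.

\begin{remark}
The loop cannot be shortened. For $m$ unit vectors with Gram matrix $\Gamma$, the symmetric part of $I+N$ in \eqref{eq:kacz} is $(I+\Gamma)/2$. The symmetric part of its inverse is therefore at most $2(I+\Gamma)^{-1}$. If $g_i$ are the eigenvalues of $\Gamma$, the product of the $m$ projections has trace at least
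\[
d-\sum_i\frac{2g_i}{1+g_i}\ge d-\sum_i\frac{1+g_i}2=d-m.
\]
So the analogue of $T$ is not Hurwitz for $m\le d$. This limits the present construction only. The pairs $(d,n)=(2,3),(2,4),(3,6)$ are covered by \cite{ST} and not by Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
By \eqref{eq:MX}, the motion $\ee^{t\varepsilon\Omega}x_i$ solves the high-dimensional Kuramoto model $\dot x_i=P_{x_i}\sum_{j\ne i}M_{ij}x_j$. Its linearization in the rotating frame is the operator \eqref{eq:calL} analyzed in Appendix~\ref{app:design}. The same networks therefore give attracting motions in continuous time, with the same numbers of agents.
\end{remark}

\section{The least number of agents for a prescribed rotation}\label{sec:exact}

For a skew-symmetric $\Omega$ and $\nu\in\R$, let $\mu_\nu$ be the dimension of the space of complex symmetric matrices $S$ with $S\Omega-\Omega S=\ii\nu S$. Put
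\[
\mu=\mu_0,\qquad\mu'=\max_{\nu\ne0}\mu_\nu.
\]
Let $d_\omega=d_{-\omega}$ be the multiplicity of $\ii\omega$ as an eigenvalue of $\Omega$. Counting symmetrized products of eigenvectors gives
\begin{equation}\label{eq:mu}
\mu_\nu=\tfrac12\Bigl(\sum_\omega d_\omega d_{\nu-\omega}+d_{\nu/2}\Bigr).
\end{equation}

\begin{theorem}\label{thm:exact}
Let $d\ge2$ and let $\Omega$ be skew-symmetric.
\begin{enumerate}
\item[(i)] If $n<\max\{\mu,d+1\}$, no admissible matrix has an attracting non-consensus relative equilibrium with rotation $\ee^{h\Omega}$, for any $h$.
\item[(ii)] If $n\ge\max\{\mu,\ \mu'+d+1,\ 3d-1\}$, then $n$ agents realize $\Omega$.
\item[(iii)] If $n\ge\max\{d(d+1)/2,\ 2d+1\}$, then $n$ agents realize the zero matrix.
\end{enumerate}
In particular, if $\mu\ge\max\{\mu'+d+1,3d-1\}$, then $n$ agents realize $\Omega$ if and only if $n\ge\mu$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}.

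\medskip\noindent\emph{Example 1: Fixed points.}
For $\Omega=0$ we have $\mu=d(d+1)/2$, which exceeds $2d+1$ when $d\ge4$. In these dimensions, some admissible matrix has an attracting non-consensus fixed point if and only if
\[
n\ge d(d+1)/2.
\]
For $d=3$, seven agents suffice and at least six are needed. The instability theorem for symmetric weights \cite{TS} thus fails for directed weights in a stronger sense than was shown in \cite[Theorem~1]{ST}, where the tangent eigenvalues equal one.

\medskip\noindent\emph{Example 2: Rotation in one plane.}
If $\rank\Omega=2$, then $\mu=(d-1)(d-2)/2+1$, and $\mu'=d-2$ for $d\ge3$. For $d\ge9$, an attracting non-consensus rotation in a single plane is therefore possible if and only if
\[
n\ge(d-1)(d-2)/2+1.
\]
All rotations in \cite{ST} are of this kind. Keeping that form in high dimension would require quadratically many agents.

\medskip\noindent\emph{Example 3: Equal angles in all planes.}
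If $d$ is even and $\Omega^2=-I_d$, then $\mu=d^2/4$ and $\mu'=d(d+2)/8$. For $d\ge12$, the least number of agents is exactly $d^2/4$.

\begin{remark}
The bounds in (i) and (ii) differ by at most $2d$ for every $\Omega$, because $\mu'\le\mu$. Indeed, for $\nu\ne0$ the integers $d_\omega$ rise from zero to $d_{\nu/2}$ and return to zero along $\nu/2+\nu\mathbb Z$. Hence
\[
\sum_\omega d_\omega^2-\sum_\omega d_\omega d_{\nu-\omega}
=\tfrac12\sum_\omega(d_\omega-d_{\omega-\nu})^2\ge d_{\nu/2},
\]
and \eqref{eq:mu} gives $2\mu_\nu\le\sum_\omega d_\omega^2\le2\mu$.
\end{remark}

\begin{remark}
Example 1 is consistent with \cite[Theorem~2]{TS}, by which positive weights with a fixed point of rank at least two form a null set. The attracting orbit survives every small change of the weights, but for almost every such change it begins to rotate.
\end{remark}

\section{Conclusions}

Attracting full-rank rotations occur robustly in every dimension, which answers the question raised in \cite{ST}. The least number of agents for which almost-global consensus can fail lies between $d+1$ and $2d+1$. Linear growth is possible because the motion can rotate in many planes at different speeds. Fixed points and rotations in one plane need about $d^2/2$ agents, and we have found their exact thresholds apart from a few low dimensions.

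We have not determined the exact minimum between $d+1$ and $2d+1$, nor whether six agents can have an attracting non-consensus fixed point for $d=3$. Our weights involve widely separated scales, and the proofs give no estimate of the size of the basins.

\appendix

\section{Proof of Proposition~\ref{prop:design}}\label{app:design}

We first reduce linear stability of the network in Section~\ref{sec:network} to the Hurwitz property of an operator on $\mathcal H$. We then choose the states and the vectors $b_w$ to obtain that property. Throughout, $q_x(S)=x^\top Sx$. For $S\in\mathcal H$ this equals $\langle S,\Pi(xx^\top)\rangle$.

We need the standard separation of time scales \cite[Chapter~2]{kokotovic}.

\begin{lemma}\label{lem:scales}
Let
\[
H(\varepsilon)=\begin{bmatrix}\varepsilon H_{11}&\varepsilon H_{12}\\H_{21}&H_{22}\end{bmatrix},
\]
where the blocks $H_{ij}$ depend continuously on $\varepsilon$ and $H_{22}(0)$ is Hurwitz. Let $H_{\rm red}$ be the value of $H_{11}-H_{12}H_{22}^{-1}H_{21}$ at $\varepsilon=0$. As $\varepsilon\downarrow0$, the spectrum of $H(\varepsilon)$, with multiplicities, splits into two groups. One tends to the spectrum of $H_{22}(0)$. The other consists of numbers $\varepsilon(s+o(1))$, where $s$ runs over the eigenvalues of $H_{\rm red}$.
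\end{lemma}
\noindent\textbf{Proof.}
The first group is given by continuity of eigenvalues. If $H_{11}$ has size $m$, Schur's determinant formula gives
\[
\varepsilon^{-m}\det(\varepsilon sI-H(\varepsilon))\to\det(-H_{22}(0))\det(sI-H_{\rm red}),
\]
locally uniformly in $s$. Rouch\'e's theorem gives the second group.\hfill$\square$

\subsection{Reduction to the angles between frame agents}\label{app:reduce}

By \eqref{eq:MX}, the differential of $Y\mapsto F_A(Y)\ee^{h\Omega}$ at $X$ sends $v\in\mathcal T$ to the vector with components $P_{x_i}\ee^{-h\Omega}\sum_ja_{ij}v_j$. For fixed $M$ it equals $I+(h/\varepsilon)\mathcal L+O(h^2)$, where
\begin{equation}\label{eq:calL}
(\mathcal Lv)_i=P_{x_i}\Bigl(\sum_jM_{ij}v_j-\varepsilon\Omega v_i\Bigr).
\end{equation}
On $\mathcal R$, the operator $\mathcal L$ acts by $W\mapsto\varepsilon(W\Omega-\Omega W)$. It has $d(d-1)/2$ eigenvalues there, all on the imaginary axis. If all its other eigenvalues have negative real part, then $X$ is linearly stable for all small $h$.

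Let $B$ be the matrix whose $j$-th column is the perturbation of frame agent $e_j$. Tangency means that $B$ has zero diagonal. Put
\[
S=\tfrac12(B+B^\top)\in\mathcal H,\qquad r_w=v_w-Bw.
\]
The vector $r_w$ is the result of applying the row $\varrho_w$ to the perturbations. Tangency at $w$ is equivalent to
\begin{equation}\label{eq:normal}
w^\top r_w=-q_w(S).
\end{equation}
By \eqref{eq:rows}, the equation $\dot v=\mathcal Lv$ reads
\begin{equation}\label{eq:system}
\begin{aligned}
\dot B&=\varepsilon\operatorname{off}\Bigl(B\Omega-\Omega B+\sum_wr_wb_w^\top\Bigr),\\
\dot v_{z_0}&=\eta P_0(r_1+\gamma r_0)+O(\varepsilon),\\
\dot v_{z_l}&=P_l(r_{l+1}-r_l+\gamma r_0)+O(\varepsilon),\qquad1\le l<d,\\
\dot v_{z_d}&=P_d(Kr_0-r_d)+O(\varepsilon),\\
\dot v_{y_i}&=-P_{y_i}r_{y_i}+O(\varepsilon).
\end{aligned}
\end{equation}
Here $\operatorname{off}$ erases the diagonal, and the $O(\varepsilon)$ term for agent $w$ is $\varepsilon P_w(B\Omega w-\Omega v_w)$. This has the form required by Lemma~\ref{lem:scales}, with $B$ as the slow variable.

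\medskip\noindent\emph{The fast block.}
Set $B=0$ and $\varepsilon=0$, so that $r_w=v_w$. The probe equations become $\dot v_{y_i}=-v_{y_i}$. The block belonging to $z_1,\ldots,z_d$ is block triangular with diagonal blocks $-I$. For fixed $v_{z_0}$, its steady state is
\[
v_{z_d}=KP_dv_{z_0},\qquad v_{z_l}=P_l(v_{z_{l+1}}+\gamma v_{z_0}),\quad1\le l<d.
\]
Substitution into the equation for $z_0$ gives $\dot v_{z_0}=\eta(KT+T')v_{z_0}$, with $T$ as in \eqref{eq:T} and $T'$ independent of $K$ and $\eta$. For large $K$, the operator $KT+T'$ is Hurwitz. By Lemma~\ref{lem:scales}, with $\eta$ as the small parameter, the whole fast block is then Hurwitz for all sufficiently small $\eta$.

\medskip\noindent\emph{The slow block.}
For given $B$ and $\varepsilon=0$, the steady state of the fast block is determined by \eqref{eq:normal} together with $P_{y_i}r_{y_i}=0$ and
\begin{equation}\label{eq:steady}
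P_dr_0=K^{-1}P_dr_d,\qquad P_0r_1=-\gamma P_0r_0,\qquad
P_lr_{l+1}=P_l(r_l-\gamma r_0),\quad1\le l<d.
\end{equation}
This is a square linear system for the $r_w$, and its data depend only on $S$.

Consider it first with $K^{-1}=0$. If $z,z'$ are non-orthogonal unit vectors, a vector $r$ is uniquely determined by $P_zr$ and $z'^\top r$. We can therefore solve for $r_0,r_1,\ldots,r_d$ in this order. The unique solution $r_w(S)$ is linear in $S$ and satisfies
\begin{gather}
r_{y_i}(S)=-q_{y_i}(S)\,y_i,\qquad
r_0(S)=-\frac{q_0(S)}{z_0^\top z_d}\,z_d,\label{eq:r0}\\
r_l(S)=-\frac{q_l(S)}{z_l^\top z_{l-1}}\,z_{l-1}
\quad\text{if }q_0(S)=\cdots=q_{l-1}(S)=0,\qquad1\le l\le d.\label{eq:rl}
\end{gather}
Define
\begin{equation}\label{eq:D}
\mathcal D:\mathcal H\to\mathcal H,\qquad
\mathcal DS=L_\Omega S+\sum_w\Pi\bigl(r_w(S)b_w^\top\bigr).
\end{equation}

The system is nonsingular at $K^{-1}=0$, so its solution for finite $K$ tends to $r_w(S)$ as $K\to\infty$. It vanishes when $S=0$. Hence the reduced operator acting on $B$ preserves the skew-symmetric matrices, and the operator it induces on the quotient $\mathcal H$ tends to $\mathcal D$.

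Suppose that $\mathcal D$ is Hurwitz. Choose $K$ large, then $\eta$ small, and then $\varepsilon$ small. By Lemma~\ref{lem:scales}, at most $d(d-1)/2$ eigenvalues of $\mathcal L$ lie outside the open left half-plane. The subspace $\mathcal R$ accounts for that many, so $\mathcal L$ is Hurwitz on $\mathcal T/\mathcal R$.

It remains to choose the states and the vectors $b_w$ so that \eqref{eq:pos} holds and $\mathcal D$ is Hurwitz.

\subsection{Damping the oscillating modes}\label{app:damp}

We use the following fact several times. If $\mathcal E$ is a nonzero space of real or complex symmetric matrices, then $\mathcal E\cap\ker q_x$ has codimension one in $\mathcal E$ for an open dense set of unit vectors $x\in\R^d$. This holds because a nonzero quadratic form cannot vanish on an open set.

\medskip\noindent\emph{Choice of $\lambda$ and of the probes.}
Put $\mathcal N=\ker L_\Omega$ and $\varphi(S)=e_1^\top S\lambda$. Suppose first that $\dim\mathcal N\ge2$, and take independent $S,S'\in\mathcal N$. The ratio $x^\top Sx/x^\top S'x$ is not constant, so one of its partial derivatives is not identically zero. After permuting coordinates, which conjugates $\Omega$ and $L_\Omega$, we may assume it is the first. Then
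\[
(e_1^\top Sx)(x^\top S'x)-(e_1^\top S'x)(x^\top Sx)\not\equiv0.
\]
Thus $\varphi$ and $q_\lambda$ are linearly independent on $\mathcal N$ for an open dense set of unit vectors $\lambda$.

Let $u_0,\ldots,u_d$ be as in Lemma~\ref{lem:loop}. Choose a unit vector $\lambda>0$ with $\lambda_1>|u_0^\top u_d|$ such that $q_\lambda$ is nonzero on every eigenspace of $L_\Omega$. If $\dim\mathcal N\ge2$, require also the independence just described. Now consider the intersections of the eigenspaces with $\ker q_\lambda$, together with the space $\mathcal N\cap\ker q_\lambda\cap\ker\varphi$. Choose $y_1,\ldots,y_p>0$ successively so that each condition $q_{y_i}=0$ lowers by one the dimension of each of these spaces that is still nonzero.

By hypothesis, nonzero eigenvalues have multiplicity at most $p+1$, and $\dim\mathcal N\le p+1+d$. With
\[
\mathcal K=\{S\in\mathcal N:q_\lambda(S)=q_{y_1}(S)=\cdots=q_{y_p}(S)=0\},
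\]
we obtain the following.
\begin{enumerate}
\item[(a)] No eigenvector of $L_\Omega$ with nonzero eigenvalue is annihilated by all of $q_\lambda,q_{y_1},\ldots,q_{y_p}$.
\item[(b)] The dimension of $\mathcal K$ is $m=\max\{0,\dim\mathcal N-p-1\}\le d$.
\item[(c)] If $m\ge1$, then $\mathcal K\cap\ker\varphi$ has dimension $m-1$, so $\varphi$ is nonzero on $\mathcal K$.
\end{enumerate}

\noindent\emph{Placing the loop.}
The function $t\mapsto(t\lambda_1-1)/\norm{te_1-\lambda}$ vanishes at $t=1/\lambda_1$ and tends to $\lambda_1$ as $t\to\infty$. Choose $t>1/\lambda_1$ at which it equals $|u_0^\top u_d|$, and put
\[
z_0=-\lambda,\qquad z_d=\frac{te_1-\lambda}{\norm{te_1-\lambda}}.
\]
Then $|z_0^\top z_d|=|u_0^\top u_d|$. Hence some orthogonal map sends $u_0$ to $z_0$ and one of $\pm u_d$ to $z_d$. The images $z_1,\ldots,z_{d-1}$ of the other vectors complete a reversing loop.

\medskip\noindent\emph{Choice of $b_0$ and $b_{y_i}$.}
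Let $b_0=(t\lambda_1-1)(te_1+\lambda)>0$. By \eqref{eq:r0},
\begin{equation}\label{eq:colloc}
\Pi\bigl(r_0(S)b_0^\top\bigr)
=q_\lambda(S)\,\Pi\bigl((te_1-\lambda)(te_1+\lambda)^\top\bigr)
=-q_\lambda(S)\,\Pi(\lambda\lambda^\top),
\end{equation}
because $\Pi$ annihilates both $e_1e_1^\top$ and $e_1\lambda^\top-\lambda e_1^\top$.

Let $b_{y_i}=\sigma y_i$ and replace $\Omega$ by $\sigma\Omega$, where $\sigma>0$. This leaves the eigenspaces of $L_\Omega$ unchanged. For now, put $b_1=\cdots=b_d=0$. Since $-z_0b_0^\top=\lambda b_0^\top$ is strictly positive, we can fix $\sigma$ so small that \eqref{eq:pos} holds. The operator \eqref{eq:D} becomes
\[
\mathcal D_0S=L_\Omega S-q_\lambda(S)\Pi(\lambda\lambda^\top)-\sigma\sum_iq_{y_i}(S)\Pi(y_iy_i^\top).
\]
Both $\mathcal D_0$ and its adjoint vanish on $\mathcal K$, so $\mathcal K^\perp$ is invariant.

We apply the usual energy argument for a damped oscillator. Let $S$ be a complex eigenvector of $\mathcal D_0|_{\mathcal K^\perp}$ with eigenvalue $s$. As $L_\Omega$ is skew-adjoint,
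\[
(\operatorname{Re}s)\norm S^2=-|q_\lambda(S)|^2-\sigma\sum_i|q_{y_i}(S)|^2.
\]
If $\operatorname{Re}s\ge0$, all terms on the right vanish and $L_\Omega S=sS$. By (a), $s=0$. Then $S$ lies in the complexification of $\mathcal K$, which is impossible. Hence $\mathcal D_0$ is Hurwitz on $\mathcal K^\perp$. If $m=0$, the proof is complete.

\subsection{Damping the remaining modes}\label{app:rest}

Let $1\le m\le d$. We now use $b_1,\ldots,b_m$. The operator $\mathcal D_0$ does not depend on $z_1,\ldots,z_{d-1}$ or on the sign of $z_d$, so these may still be adjusted.

Let $E$ be the orthogonal projection of $\mathcal H$ onto $\mathcal K$. For $c_1,\ldots,c_m\in\R^d$ put
\[
G_l=E\,\Pi(z_{l-1}c_l^\top),\qquad C=[q_i(G_l)]_{i,l=1}^m.
\]
The leading principal minors $\Delta_1,\ldots,\Delta_m$ of $C$ are polynomials in $z_1,\ldots,z_{d-1},c_1,\ldots,c_m$, homogeneous in each of these vectors. Set $\Delta_0=1$.

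\medskip\noindent\emph{No leading minor vanishes identically.}
For $S\in\mathcal K$ we have $\langle G_l,S\rangle=c_l^\top Sz_{l-1}$. By (c), $G_1\ne0$ when $c_1=e_1$. For $l\ge2$, both $z_{l-1}$ and $c_l$ are free, and the matrices $E\Pi(zc^\top)$ span $\mathcal K$. Hence $G_1,\ldots,G_m$ are independent for some values of the variables, and so for generic values.

Let $i\le\min\{m,d-1\}$ and assume $\Delta_{i-1}\not\equiv0$. Choose the variables so that $\Delta_{i-1}\ne0$ and the $G_l$ are independent. Expansion along row $i$ gives
\[
\Delta_i=z_i^\top Sz_i,\qquad S\in\Delta_{i-1}G_i+\operatorname{span}\{G_1,\ldots,G_{i-1}\}.
\]
The matrix $S$ is nonzero and does not involve $z_i$. Thus $\Delta_i\not\equiv0$.

The only case left is $i=m=d$. On $\mathcal K$ we have $(te_1-\lambda)^\top S(te_1-\lambda)=-2t\varphi(S)$, so $q_d$ is nonzero there by (c). For generic $z_1,\ldots,z_{d-1}$, the functionals $q_1,\ldots,q_d$ are therefore a basis of the dual of $\mathcal K$. The $G_l$ are generically a basis of $\mathcal K$, so $\Delta_d\not\equiv0$.

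We can thus choose $c_l>0$ and perturb the unit vectors $z_1,\ldots,z_{d-1}$ slightly, so that all $\Delta_i$ are nonzero and \eqref{eq:reversing} still holds.

\medskip\noindent\emph{Adjusting the signs.}
Let $\widehat C$ be obtained by dividing column $l$ of $C$ by $z_l^\top z_{l-1}$, for each $l$. Replacing $z_l$ by $-z_l$ changes the sign of column $l$ of $\widehat C$ and nothing else. Indeed, $q_l$ is unchanged, and in column $l+1$, if there is one, two sign changes cancel. The loop remains reversing. Choosing the signs of $z_1,\ldots,z_m$ in order, we make all leading principal minors $\widehat\Delta_i$ of $\widehat C$ positive. All states are now fixed.

\medskip\noindent\emph{Choice of $b_1,\ldots,b_m$.}
Put $b_l=\beta\delta^{l-1}c_l$ for $1\le l\le m$, with $\beta,\delta>0$. Then
\[
\mathcal D=\mathcal D_0+\beta\mathcal D_1,\qquad
\mathcal D_1S=\sum_{l=1}^m\delta^{l-1}\Pi\bigl(r_l(S)c_l^\top\bigr).
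\]
Since $C$ is invertible, $q_1,\ldots,q_m$ are coordinates on $\mathcal K$. On this space $q_0=0$. By \eqref{eq:rl}, the vector $r_l(S)+q_l(S)z_{l-1}/(z_l^\top z_{l-1})$ is therefore a linear function of $q_1(S),\ldots,q_{l-1}(S)$ alone. In these coordinates, $E\mathcal D_1|_{\mathcal K}$ has the matrix $-Z_\delta$, where
\[
Z_\delta=\bigl(\widehat C+O(\delta)\bigr)\diag(1,\delta,\ldots,\delta^{m-1}).
\]

We now use the scaling argument behind the Fisher--Fuller theorem \cite{fisher,ballantine}. Expansion in principal minors gives, with $\widehat\Delta_0=1$,
\[
\det(sI-Z_\delta)=\sum_{j=0}^m(-1)^j\delta^{j(j-1)/2}\bigl(\widehat\Delta_j+O(\delta)\bigr)s^{m-j}.
\]
At $s=\delta^{i-1/2}$, where $0\le i\le m$, the exponent of $\delta$ in term $j$ is $(j-i)^2/2$ plus a quantity independent of $j$. For small $\delta$ the term $j=i$ dominates, so the sign is $(-1)^i$. Hence $Z_\delta$ has $m$ positive eigenvalues, and $E\mathcal D_1|_{\mathcal K}$ is Hurwitz.

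Fix such a $\delta$. Apply Lemma~\ref{lem:scales} to $\mathcal D$ on $\mathcal K\oplus\mathcal K^\perp$, with small parameter $\beta$. At $\beta=0$ the lower left block vanishes and the lower right block is $\mathcal D_0|_{\mathcal K^\perp}$. The reduced operator is thus $E\mathcal D_1|_{\mathcal K}$. For small $\beta$, the operator $\mathcal D$ is Hurwitz and \eqref{eq:pos} still holds. By Appendix~\ref{app:reduce} and the positivity argument in Section~\ref{sec:network}, $n$ agents realize $\Omega$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A rotation with distinct frequencies}

Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $\omega_a=3^a$ for $1\le a\le\lfloor d/2\rfloor$. Let $\Omega$ be block diagonal with blocks $\omega_aJ$, followed by a scalar zero if $d$ is odd. Partition $S\in\mathcal H$ in the same way. Then $L_\Omega$ acts on each block separately.
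\begin{itemize}
\item On a $2\times2$ block $Y=S_{ab}$ with $a>b$, it acts by $Y\mapsto\omega_bYJ-\omega_aJY$. The eigenvalues are $\pm\ii(\omega_a+\omega_b)$ and $\pm\ii(\omega_a-\omega_b)$.
\item For odd $d$, it acts on the $a$-th block of the last column by $-\omega_aJ$. The eigenvalues are $\pm\ii\omega_a$.
\item A $2\times2$ diagonal block is a multiple of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Its commutator with $J$ is diagonal and is erased by $\Pi$.
\end{itemize}
Balanced ternary expansions are unique, so all nonzero eigenvalues are simple. The kernel has dimension $\lfloor d/2\rfloor\le n-d$. By Proposition~\ref{prop:design}, any $n\ge2d+1$ agents realize $\Omega$. For small $h$, we obtain a strictly positive $A_0$ satisfying \eqref{eq:dom} and a linearly stable relative equilibrium $X_0$ with rotation $\ee^{h\Omega}\ne I_d$.

\subsection{Attraction and small changes of the weights}\label{app:persist}

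This step follows the argument of \cite[Appendix~B]{ST}, which does not depend on $d$. Apart from its last paragraph, it applies to any linearly stable relative equilibrium $X_0$ of a matrix $A_0$.

The compact group $\SO(d)$ acts freely on configurations of rank $d$. Configurations near $\mathcal O_{X_0}$ can therefore be written uniquely and smoothly as $Y=Z(\zeta)U^\top$, where $U\in\SO(d)$ and $\zeta$ is a coordinate on a slice through $X_0=Z(0)$. For $A$ near $A_0$, write $F_A(Z(\zeta))=Z(g_A(\zeta))Q_A(\zeta)^\top$. The update becomes
\[
\zeta(k+1)=g_A(\zeta(k)),\qquad U(k+1)=U(k)Q_A(\zeta(k)).
\]
Linear stability says that $Dg_{A_0}(0)$ has spectral radius less than one. By the implicit function theorem, every $A$ near $A_0$ has a nearby fixed point $\zeta_A$ of $g_A$ with the same property. Then $X=Z(\zeta_A)$ is a linearly stable relative equilibrium with rotation $R=Q_A(\zeta_A)$, and its orbit is exponentially stable.

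For a trajectory starting near this orbit,
\[
\norm{U(k+1)R^{-k-1}-U(k)R^{-k}}=\norm{Q_A(\zeta(k))-R}
\]
decays exponentially. Hence $U(k)R^{-k}$ converges exponentially to some $Q_\infty\in\SO(d)$, and $Y(k)-X(R^k)^\top Q_\infty^\top\to0$ exponentially. The orbit is compact and contains no consensus configuration, so $Y(k)$ does not approach consensus.

Strict positivity, condition \eqref{eq:dom}, and $R\ne I_d$ all persist on an open neighborhood of the matrix $A_0$ constructed above. Finally, $\norm{Y(k+1)-Y(k)}\to\norm{X(R^\top-I_d)}>0$, so $Y(k)$ has no limit.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

A matrix commuting with $\Omega$ commutes with $\ee^{h\Omega}$, so (i) follows from Theorem~\ref{thm:lower}. For $\Omega=0$, the operator $L_\Omega$ vanishes on a space of dimension $d(d-1)/2$, so (iii) follows from Proposition~\ref{prop:design}. For (ii), we conjugate $\Omega$ so that the eigenspaces of $L_\Omega$ become small.

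\begin{lemma}\label{lem:frame}
Let $\mathcal C$ be a complex vector space of traceless symmetric $d\times d$ matrices. For $Q$ in an open dense subset of $\SO(d)$, the map $\Phi_Q$ that sends $S\in\mathcal C$ to the diagonal of $Q^\top SQ$ has rank $\min\{\dim\mathcal C,d-1\}$.
\end{lemma}
\noindent\textbf{Proof.}
For $i\ne j$, let $\Phi_Q^{ij}$ record both the diagonal and the $(i,j)$ entry of $Q^\top SQ$. These maps and $\Phi_Q$ are analytic in $Q$, and $\SO(d)$ is connected. They therefore attain their maximal ranks simultaneously on an open dense set. The maximal rank of $\Phi^{ij}_Q$ does not depend on $(i,j)$, as one sees by multiplying $Q$ by signed permutation matrices of determinant one. Fix $Q$ in this set. After conjugating $\mathcal C$, we may assume $Q=I$.

The image of $\Phi_I$ has dimension at most $d-1$, so we are done if $\Phi_I$ is injective. Otherwise $\rank\Phi_I^{ij}>\rank\Phi_I$ for one pair $(i,j)$, and hence for all pairs. For every $i\ne j$, there is thus $S\in\ker\Phi_I$ with $S_{ij}\ne0$.

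Let $D$ be a diagonal matrix with $\tr(DS')=0$ for all $S'\in\mathcal C$, and let $W$ be real and skew-symmetric. The derivative of $\Phi_{\exp(\tau W)}$ at $\tau=0$ maps $\ker\Phi_I$ into the image of $\Phi_I$, since otherwise the rank would increase for small $\tau\ne0$. For $S\in\ker\Phi_I$, this gives
\[
0=\tr\bigl(D(SW-WS)\bigr)=\tr\bigl((DS-SD)W\bigr).
\]
The matrix $DS-SD$ is skew-symmetric and $W$ is arbitrary, so $(D_{ii}-D_{jj})S_{ij}=0$ for all $i,j$. It follows that $D$ is a multiple of the identity. The image of $\Phi_I$ therefore has codimension one.\hfill$\square$

\medskip
Let $\mathcal C_\nu$ be the space of traceless complex symmetric solutions of $S\Omega-\Omega S=\ii\nu S$. Its dimension is $\mu-1$ for $\nu=0$, and $\mu_\nu$ otherwise. Only finitely many of these spaces are nonzero. By Lemma~\ref{lem:frame}, after one conjugation of $\Omega$, the diagonal map on every $\mathcal C_\nu$ has rank $\rho_\nu=\min\{\dim\mathcal C_\nu,d-1\}$.

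Let $S$ be in the complexification of $\mathcal H$, with $L_\Omega S=\ii\nu S$. Then
\[
D=S\Omega-\Omega S-\ii\nu S
\]
is diagonal and traceless. It is orthogonal to $\mathcal C_\nu$, because $S\mapsto S\Omega-\Omega S$ is skew-Hermitian. The matrices $D$ with these properties form a space of dimension $d-1-\rho_\nu$. The matrices $S$ for which $D=0$ form a space of dimension $\dim\mathcal C_\nu-\rho_\nu$. Therefore
\[
\dim\ker(L_\Omega-\ii\nu I)\le\dim\mathcal C_\nu+d-1-2\rho_\nu=|\dim\mathcal C_\nu-(d-1)|.
\]

Under the hypothesis of (ii), each nonzero eigenvalue thus has multiplicity at most
\[
\max\{\mu'-d+1,\ d-1\}\le n-2d.
\]
Moreover, $\dim\ker L_\Omega\le|\mu-d|\le n-d$ and $n\ge3d-1\ge2d+1$. Proposition~\ref{prop:design} gives (ii). The final assertion of the theorem follows from (i), (ii) and Appendix~\ref{app:persist}.\hfill$\square$

\end{document}
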